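# Model averaging, autoregressions, and the admissibility of least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** With fixed regressors, normal errors, and prediction loss, least squares is dominated by shrinkage once there are three coefficients, and by nested Mallows averaging when the regressors enter in groups of four. This paper shows that neither statement survives when the regressors are lags. In a univariate Gaussian autoregression of any order $p$, with fixed initial values and unrestricted coefficients, least squares is admissible whenever $n\ge p(p+13)/2$. This holds for in-sample prediction loss, coefficient mean-squared error, and one-step forecast loss. An estimator that is no worse than least squares whenever all roots have modulus at most $1+B\log n/n$, for a constant $B$ depending on $p$, has no first-order gain near any stationary point. With an intercept, every nested Mallows average of two or more lag orders has larger risk than least squares, by at least order $1/n$, somewhere in a fixed compact set of stationary parameters once $n$ is large. For the average of the intercept-only and full models we compute the excess prediction risk, and find that the required group size diverges with persistence.

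**Keywords.** Admissibility, autoregression, averaging, shrinkage, unit roots.

**JEL classification.** C13, C22.

## 1. Introduction

A leading argument for shrinkage and model averaging is that they can lower risk at every parameter value. Hansen (2014) made this argument precise for nested regressions. Under homoskedasticity, the Mallows averaging estimator of Hansen (2007) has smaller local asymptotic risk than least squares if successive models differ by at least four regressors. His assumptions allow stationary time series. Yet in his autoregressive simulation, least squares did better at high persistence in small samples, which he tentatively attributed to the approach of nonstationarity. This leaves open whether larger groups, other penalties, or a different estimator would restore uniform improvement.

This paper shows that, over the full parameter space, no estimator does. Least squares is admissible in a Gaussian autoregression of order $p$ with fixed initial values, provided that $n\ge p(p+13)/2$. The result is exact, holds for every $p$, and places no restriction on the competing estimator. It follows from an inequality which says that the integrated gains over least squares cannot exceed the integrated losses, up to an explicit remainder.

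The full parameter space contains explosive processes, so we next ask where the losses must occur. We give three answers.

First, a first-order gain near a stationary point forces a loss at a parameter whose roots have modulus at most $1+O(\log n/n)$. In contrast, for prediction loss with $p\ge3$, known variance, and no intercept, we construct an estimator that has such a gain and dominates in large samples when the roots are bounded inside the unit circle.

Second, for the model with an intercept, no uniform improvement of order $1/n$ is possible even within the open stationary region. Every nested Mallows average therefore loses at strictly stationary parameters in all large samples.

Third, we calculate the loss explicitly in the two-model case. If the data follow a first-order autoregression with coefficient $\phi\ne0$, the critical group size under prediction loss is
$$\frac{4}{1-\phi^2}+\frac{2\phi}{1-\phi},$$
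which tends to Hansen's four as $\phi\to0$.

These results do not contradict Hansen's theorem, which concerns limits along local sequences. Nor are they a case against averaging, since a small loss may be worth a large gain. They show that in an autoregression the choice involves a trade-off.

Our analysis is confined to univariate autoregressions without trends or exogenous regressors, and it conditions on the initial values. The sample size condition is sufficient, and we do not know whether its quadratic order is necessary.

The inadmissibility of the usual estimator of a normal mean is due to Stein (1956) and James and Stein (1961). Baranchik (1973) treated independent random regressors. Zhang, Ullah, and Zhao (2016) gave a finite sample version of Hansen's dominance result in normal regression. Recent finite sample work on dominance and aggregation, such as Maruyama and Takemura (2025), Bhagwat, Strawderman, and George (2026), and Peng (2026), concerns a fixed mean vector.

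For autoregressions, Hansen (2010) found asymptotic gains from averaging on the nonexplosive side of a unit root. Tanaka and Komaki (2008) and Tanaka (2018) found superharmonic priors that asymptotically improve on the Jeffreys prior, which is a different benchmark from least squares. We know of no earlier proof that least squares is admissible in an autoregression of order three or more.

Our starting point is the method of Blyth (1951), in the form used by Brown and Hwang (1982). The link between admissibility and recurrence is due to Brown (1971, 1979), and second-order admissibility was studied by Ghosh and Sinha (1981). We use the fact, stressed by Sims and Uhlig (1991), that the conditional likelihood has a Gaussian shape whatever the roots. The rapid growth of information under explosive roots goes back to Anderson (1959) and Lai and Wei (1983). What is new is a finite sample bound covering all configurations of roots at once, together with priors built from power sums of the roots.

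Section 2 describes the model and Section 3 the averaging estimators. Section 4 presents the admissibility theorem. Section 5 treats roots near the unit circle, Section 6 the stationary region, and Section 7 the group size. Section 8 concludes. Proofs are in the Appendix.

## 2. Autoregression and risk

The observations satisfy
$$y_t=\mu+x_t'\beta+e_t=z_t'\theta+e_t,\qquad t=1,\dots,n,\tag{1}$$
where $x_t=(y_{t-1},\dots,y_{t-p})'$, $z_t=(1,x_t')'$, and $\theta=(\mu,\beta')'\in\mathbb R^{p+1}$. In the model *without an intercept*, $z_t=x_t$ and $\theta=\beta\in\mathbb R^p$.

**Assumption 1.** *The errors are i.i.d. $\mathrm N(0,\sigma^2)$, the initial vector $x_1$ is fixed, and $n\ge n_p=p(p+13)/2$.*

We normalize $\sigma^2=1$, and competing estimators may use this knowledge. The least-squares estimator is
$$\widehat\theta=J^{-1}\sum_{t=1}^n z_ty_t,\qquad J=\sum_{t=1}^n z_tz_t'.$$

Let $\lambda_1,\dots,\lambda_p$ be the roots of $\lambda^p-\beta_1\lambda^{p-1}-\dots-\beta_p$, and let $\rho=\max_i|\lambda_i|$. We call $\theta$ *stationary* if $\rho<1$. In that case $Q=E(z_tz_t')$ and $\Gamma=\operatorname{var}(x_t)$ denote moments of the stationary solution.

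The risk of an estimator $\widetilde\theta$ is
$$R(\widetilde\theta,\theta)=E_\theta\big[(\widetilde\theta-\theta)'W(\widetilde\theta-\theta)\big].$$

**Assumption 2.** *One of the following holds:*

(a) *$W=J$;*

(b) *$W=nW_0$ for a fixed positive definite matrix $W_0$;*

(c) *$W=nz_{n+1}z_{n+1}'$.*

Case (a) is in-sample prediction loss, the sample counterpart of the $Q$-weighted loss in Hansen's theory. Case (b) includes the coefficient loss in his simulations. In case (c), $1+R/n$ is the one-step mean-squared forecast error.

For a given estimator, write $v=\widetilde\theta-\widehat\theta$ and
$$\Delta(\theta)=R(\widetilde\theta,\theta)-R(\widehat\theta,\theta),\qquad V(\theta)=E_\theta(v'Wv).$$
Then $\Delta^+=\max(\Delta,0)$ is its loss relative to least squares, $\Delta^-=\max(-\Delta,0)$ is its gain, and $V$ measures how far it departs from least squares.

As in Hansen (2014), the asymptotic trimmed risk along a sequence $\theta_n$ with a stationary limit is
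$$\lim_{\zeta\to\infty}\liminf_{n\to\infty}E\min\{n(\widetilde\theta-\theta_n)'Q(\widetilde\theta-\theta_n),\zeta\}.$$

## 3. Averaging estimators

Fix $M\ge2$ lag orders $0\le p_1<\dots<p_M=p$ and penalties $T_1<\dots<T_M$. Let $\widehat\theta_m$ be the least-squares estimator with an intercept and $p_m$ lags, computed on $t=1,\dots,n$ and padded with zeros. Let $L_m$ be its residual sum of squares, and set $\widehat\sigma^2=L_M/(n-p-1)$.

The averaging estimator is
$$\widehat\theta_A=\sum_{m=1}^M\widehat w_m\widehat\theta_m,\tag{2}$$
where the weights minimize
$$\sum_{t=1}^n\Big(y_t-\sum_m w_mz_t'\widehat\theta_m\Big)^2+2\widehat\sigma^2\sum_mw_mT_m$$
over the unit simplex. Mallows averaging takes $T_m=p_m+1$. The positive-part James–Stein estimator takes $M=2$, $p_1=0$, and $T_2-T_1=p-2$.

## 4. Admissibility

Our main result compares the gains and losses of an arbitrary estimator. Integrals are with respect to Lebesgue measure, and the intercept, when present, ranges over the whole line.

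**Theorem 1.** *Suppose Assumptions 1 and 2 hold, with or without an intercept. There are constants $A$, depending only on $p$, and $C$, depending only on $(p,x_1,W_0)$, with the following property. For every estimator and every $r\ge1$, setting $r_0=rn^{-A/n}$,*
$$\int_{\rho\le r_0}\Big(\Delta^-+\frac V2\Big)\,d\theta\ \le\ \int_{\rho\le r}\Delta^+\,d\theta+Cn^A\,r^{\,n_p-n-3}.\tag{3}$$

The remainder vanishes as $r\to\infty$ with $n$ fixed.

**Corollary 1.** *Under the conditions of Theorem 1, least squares is admissible. More precisely, if $\Delta(\theta)\le0$ for all $\theta$, then $Wv=0$ for Lebesgue almost every sample.*

In cases (a) and (b) the competitor must equal least squares, and in case (c) it must produce the same forecast. Since this conclusion holds almost everywhere, admissibility carries over to any larger model in which the sample has a density. In particular, the error variance may be unknown. For the twelve lags in Hansen's experiment, the sample size condition is $n\ge150$.

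With three or more fixed regressors, the James–Stein estimator has $\Delta^+=0$ and $\Delta^->0$ everywhere. This is possible because the precision of least squares does not change as the coefficients grow. In an autoregression, large roots produce large regressors and are estimated very precisely. The proof shows that this precision outweighs the growth in the volume of the parameter space.

## 5. Roots near the unit circle

If it is known that $\rho\le r$, then under losses (a) and (b) one can improve on least squares by projecting onto the convex hull of that set. The remainder in (3) therefore cannot be dropped. It is, however, exponentially small in $n$ for any fixed $r>1$, and it remains negligible when $r$ approaches one at a suitable rate.

**Corollary 2.** *Under the conditions of Theorem 1, there is a constant $B$, depending only on $p$, with the following property. Suppose that a sequence of estimators satisfies, for all large $n$,*
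$$\Delta(\theta)\le0\quad\text{whenever}\quad\rho\le1+\frac{B\log n}{n}.\tag{4}$$
*Then $v'Wv\to_p0$ along every sequence $\theta_n=\theta_0+O(n^{-1/2})$ with $\theta_0$ stationary. In cases* (a) *and* (b)*, its asymptotic trimmed risk along such sequences equals that of least squares.*

Hence no modification of grouped Mallows averaging can satisfy (4) and keep any of its local asymptotic advantage. The situation is different when the roots are bounded inside the unit circle.

**Theorem 2.** *Suppose Assumptions 1 and* 2(a) *hold, there is no intercept, and $p\ge3$. For each $r<1$ there is $c>0$ such that*
$$\widetilde\beta=\Big(1-\frac cn-\frac1{4(1+\widehat\beta'J\widehat\beta)^{5/4}}\Big)\widehat\beta$$
*satisfies $\Delta<0$ throughout $\{\rho\le r\}$ for all large $n$. Along $\beta=\delta/\sqrt n$, for any fixed $\delta$, its asymptotic trimmed risk is strictly below that of least squares.*

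In this model, exact dominance with a first-order gain is thus attainable for every fixed bound $r<1$ on the roots, and for no fixed bound $r>1$.

## 6. Stationary autoregressions

At a fixed parameter where the omitted lags matter, averaging differs from least squares by order $1/n$. With fixed regressors, Stein's adjustment of this size lowers the risk everywhere. The next result rules this out for autoregressions, using stationary parameters only.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and the model has an intercept. For every compact set $\mathcal K$ of stationary parameters and every $\varepsilon>0$, there is a compact set $\mathcal K'$ of stationary parameters such that, for all large $n$ and every estimator,*
$$\int_{\mathcal K}\Big(\Delta^-+\frac V2\Big)\,d\theta\ \le\ \int_{\mathcal K'}\Delta^+\,d\theta+\frac\varepsilon n.\tag{5}$$

**Corollary 3.** *Under the conditions of Theorem 3, fix any lag orders and penalties in* (2)*. There are $c>0$ and a compact set $\mathcal K'$ of stationary parameters such that, for all large $n$,*
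$$\sup_{\theta\in\mathcal K'}\big[R(\widehat\theta_A,\theta)-R(\widehat\theta,\theta)\big]\ge\frac cn.$$

A reversal of the ranking therefore occurs in every sufficiently large sample, at roots bounded away from the unit circle, and for every grouping of the lags.

## 7. Group size and persistence

For two models we can say where the reversal occurs. For stationary $\beta\ne0$, define
$$g(\beta)=\beta'\Gamma(\beta)\beta,\qquad \eta(\beta)=\frac{\beta'\nabla g(\beta)}{g(\beta)}+\frac{\mathbf 1'\beta}{1-\mathbf 1'\beta},$$
where $\mathbf 1$ is a vector of ones.

**Theorem 4.** *Suppose Assumptions 1 and* 2(a) *hold and the model has an intercept. Let $M=2$, $p_1=0$, and $\tau=T_2-T_1$. At every stationary $\theta$ with $\beta\ne0$,*
$$n\big[R(\widehat\theta_A,\theta)-R(\widehat\theta,\theta)\big]\ \longrightarrow\ \frac{\tau}{g(\beta)}\big(\tau-2p+2\eta(\beta)\big).\tag{6}$$

The first term of $\eta$ is the elasticity of the explained variance with respect to the scale of the coefficients. It would equal two if $\Gamma$ did not depend on $\beta$. The second term comes from the correlation between the sample means of the lags and the errors, and is absent with fixed regressors. Setting $\eta=2$ recovers the James–Stein range $\tau<2(p-2)$.

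For the Mallows penalty $\tau=p$, the limit is positive exactly when $p<2\eta$. At $\beta=(\phi,0,\dots,0)'$ we have $g=\phi^2/(1-\phi^2)$, so
$$2\eta=\frac4{1-\phi^2}+\frac{2\phi}{1-\phi}.$$
This is about $7.3$ at $\phi=0.5$, $12.5$ at $\phi=0.7$, and $39.1$ at $\phi=0.9$. A single group of four lags loses at order $1/n$ for every $\phi\in(0,1)$.

## 8. Conclusion

In a Gaussian autoregression with fixed initial values, unrestricted coefficients, and $n\ge p(p+13)/2$, least squares cannot be uniformly improved, however many lags are estimated. The case for averaging autoregressions must therefore rest on a view about which parameters are plausible, or on accepting small losses in exchange for larger gains.

We have not determined the smallest sample size that gives admissibility, or whether the margin $\log n/n$ in Corollary 2 can be reduced. Trends, exogenous regressors, and vector autoregressions need further arguments. In a vector autoregression the coefficients can diverge while all roots stay bounded, and the answer may be different.

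## Appendix

Let $F$ be the companion matrix with first row $\beta'$, and let $\iota=(1,0,\dots,0)'\in\mathbb R^p$. The power sums $s_k=\operatorname{tr}F^k=\sum_i\lambda_i^k$ are polynomials in $\beta$, with
$$\nabla s_k=kF^{k-1}\iota.\tag{7}$$
Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/2]$ and zero on $[1,\infty)$. We write $f\lesssim f'$ if $f\le Cn^Af'$ for constants $A$ and $C$ of the kind in Theorem 1.

We regard the data as functions of $(\theta,e)$ and treat the two models together:

- With an intercept, set $d_t=x_{t+1}-x_t$, $u_t=e_t-e_{t-1}$, and $a=\mu$.
- Without an intercept, set $d_t=x_{t+1}$, $u_t=e_t$, and $a=e_1$.

In both cases, neither $d_1-a\iota$ nor $u=(u_2,\dots,u_n)'$ involves $a$, and
$$d_{t+1}=Fd_t+u_{t+1}\iota,\qquad 1\le t\le n-1,\tag{8}$$
$$d_t-\sum_{j=1}^p\beta_jd_{t-j}=U_t:=(u_t,\dots,u_{t-p+1})',\qquad p+1\le t\le n.\tag{9}$$
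Let $U$ be the matrix with rows $U_{p+1}',\dots,U_{n-1}'$, and let $\omega$ be its smallest singular value. Put $\xi=(1+|u|)(1+1/\omega)$. These variables involve neither $\theta$ nor $a$.

**Lemma 1.** *If $0<q<n-2p$, then $E\omega^{-q}<\infty$. For $n\ge n_p$, $E\xi^4\lesssim1$. For every $q>0$, $E(n/\omega^2)^q$ is bounded for all large $n$.*

**Proof.** For a unit vector $c$, the entries of $Uc$ are $n-1-p$ consecutive values of a nonzero moving average of the errors. Their covariance matrix is nonsingular, and by compactness it is uniformly so in $c$. Hence $\sup_cE|Uc|^{-s}<\infty$ for $0<s<n-1-p$.

For $\omega\le\epsilon\le\|U\|$ with $\epsilon>0$, we have $|Uc|\le2\epsilon$ on a spherical cap of radius $\epsilon/\|U\|$. Integrating over this cap and letting $\epsilon$ decrease to $\omega$ gives
$$\omega^{-q}\le C\|U\|^{p-1}\int_{|c|=1}|Uc|^{-(q+p-1)}\,dc.$$
Since $q+p-1<n-1-p$ and $\|U\|$ has all moments, Hölder's inequality proves the first claim.

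Adding rows cannot decrease $\omega$, and $n_p-2p\ge5$. Thus $E\omega^{-9/2}$ is bounded over $n\ge n_p$, and Hölder's inequality gives the second claim.

For the third, divide the errors into disjoint stretches of a fixed length greater than $2p+2q$. Then $\omega^2$ is at least the sum of the corresponding i.i.d. variables $\omega_i^2$, whose number is of order $n$. Apply Jensen's inequality to their average. ∎

For a vector $b$ of the same dimension as $\theta$, define
$$\|b\|_*=(b'J^{-1}b)^{1/2}=\sup_{c\ne0}\frac{b'c}{(\sum_t(z_t'c)^2)^{1/2}}.$$
When there is an intercept, a $p$-vector is padded with a zero in the first position. Then $\|z_t\|_*\le1$ for $t\le n$, and $\|d_t\|_*\le2$ for $t\le n-1$.

**Lemma 2.** *Let $r\ge1$ and $\rho\le r$. The matrix $J$ is almost surely nonsingular, and for $x\in\mathbb R^p$ and $0\le k\le n$,*
$$\|x\|_*\le\frac{2(1+\sum_j|\beta_j|)}{\omega}|x|\lesssim\frac{r^p|x|}{\omega},\qquad |F^k\iota|\lesssim r^k.\tag{10}$$
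*Moreover, $W\le\kappa J$ with $\kappa\lesssim r^{2p}\xi^2$, and $R(\widehat\theta,\theta)$ is bounded on $\{\rho\le r\}$.*

**Proof.** Let $c$ have slope part $c_1$, and put $f_t=z_t'c$. Then $c_1'd_t$ equals $f_{t+1}-f_t$ or $f_{t+1}$, according to the model. By (9),
$$\omega|c_1|\le|Uc_1|\le2\Big(1+\sum_j|\beta_j|\Big)|f|.$$
This proves nonsingularity and the first bound, since $|\beta_j|\le\binom pjr^j$. Each entry of $F^k\iota$ is zero or a complete homogeneous symmetric polynomial in the roots of degree at most $k$. Such a polynomial has at most $(k+1)^p$ terms, which gives the second bound.

In case (a), take $\kappa=1$. In case (b), take $\kappa=n\|W_0\|\operatorname{tr}J^{-1}$ and use (10), together with
$$\|(1,0')'\|_*\le\|z_1\|_*+\|x_1\|_*\lesssim r^p\xi\tag{11}$$
when there is an intercept. In case (c), take $\kappa=n\|z_{n+1}\|_*^2$. Here $\|z_{n+1}\|_*\le1+\|d_n\|_*\lesssim r^p\xi$, by (9) and (10).

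Finally, the loss of least squares is at most $\kappa|e|^2$, whose expectation is bounded by Lemma 1. ∎

The next lemma is the Blyth inequality in the form we need.

**Lemma 3.** *For every smooth, compactly supported function $H(\theta)$ and every estimator,*
$$\int H^2\Big(\Delta^-+\frac V2\Big)d\theta\le\int H^2\Delta^+d\theta+8\,\mathcal E(H),$$
*where*
$$\mathcal E(H)=\int E_\theta\big[\nabla H'J^{-1}WJ^{-1}\nabla H\big]d\theta.$$

**Proof.** We may suppose that the right side is finite. By Lemma 2, both estimators then have finite risk integrated against $H^2$, which justifies the use of Fubini's theorem below.

The sample density $f_\theta(y)$ satisfies $\nabla_\theta f_\theta=J(\widehat\theta-\theta)f_\theta$. Integration by parts in $\theta$ gives
$$\int(\widehat\theta-\theta)H^2f_\theta\,d\theta=-2J^{-1}\int H\nabla H\,f_\theta\,d\theta.$$
The difference of the losses is $v'Wv+2v'W(\widehat\theta-\theta)$, and $v$ and $W$ are functions of the sample alone. Therefore
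$$\int H^2\Delta\,d\theta=\int H^2V\,d\theta-4\int E_\theta\big[Hv'WJ^{-1}\nabla H\big]d\theta\ \ge\ \frac12\int H^2V\,d\theta-8\,\mathcal E(H).\qquad∎$$

The central step is to show that the gradients (7) are small in the norm $\|\cdot\|_*$, compared with their Euclidean length, after integration over $a$. Define
$$\Pi_r=\prod_{i<l}\frac{|\lambda_i-\lambda_l|}{r}.$$

**Lemma 4.** *Let $r\ge1$ and $\rho\le r$, and suppose the roots are distinct and nonzero. For $0\le k\le n-p-1$, with all variables in $(\theta,e)$ other than $a$ held fixed,*
$$\int_{-\infty}^{\infty}\|F^k\iota\|_*^2\,da\ \lesssim\ \frac{r^{2p+k-1}\xi^2}{\Pi_r}.$$

**Proof.** The vectors $\iota,F\iota,\dots,F^{p-1}\iota$ form a triangular matrix with unit diagonal. Hence $\iota=\sum_i\iota_i$, where the $\iota_i$ are eigenvectors of $F$ for the $\lambda_i$ and form a basis of $\mathbb C^p$. By (8), $d_{k+1}-aF^k\iota$ does not involve $a$. Thus
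$$d_{k+1}=\sum_i\lambda_i^k(a+c_i)\iota_i$$
for complex numbers $c_i$ that do not involve $a$.

Exclude the finitely many values $a=-c_i$, and let $\sum_{j=0}^{p-1}q_j\lambda^j$ be the polynomial that takes the value $1/(a+c_i)$ at each $\lambda_i$. Then
$$F^k\iota=\sum_{j=0}^{p-1}q_jF^jd_{k+1},\tag{12}$$
and we may replace each $q_j$ by its real part. Lagrange's formula in the variable $\lambda/r$ gives
$$|q_j|\lesssim\frac{r^{-j}}{\Pi_r}\sum_i\frac1{|a+c_i|}.$$

By (8),
$$F^jd_{k+1}=d_{k+1+j}-\sum_{i=1}^ju_{k+1+i}F^{j-i}\iota.$$
Since $k+1+j\le n-1$, (10) yields $\|F^jd_{k+1}\|_*\lesssim r^{p+j-1}\xi$. We insert these bounds in (12). We also have $\|F^k\iota\|_*\lesssim r^{p+k}\xi$ directly from (10). Together,
$$\|F^k\iota\|_*\lesssim r^{p-1}\xi\sum_i\min\Big\{r^{k+1},\frac1{\Pi_r|a+\operatorname{Re}c_i|}\Big\}.$$
The lemma follows from $\int\min\{b_1,b_2/|a|\}^2\,da=4b_1b_2$. ∎

We use the following case of Turán's second main theorem (Turán (1984); Montgomery (1994, Chapter 5)). For complex numbers $\lambda_1,\dots,\lambda_p$ with largest modulus $\rho$, and any integer $N\ge0$, there is $k\in\{N+1,\dots,N+p\}$ such that
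$$|s_k|\ge\Big(\frac{p}{8\mathrm e(N+p)}\Big)^p\rho^k.\tag{13}$$

**Proof of Theorem 1.** Set $N=n-2p$ and
$$h(\beta)=\chi\Big((8\mathrm en)^{2p}\sum_{k=N+1}^{N+p}\frac{s_k^2}{r^{2k}}\Big).$$
This function is smooth. By (13) it vanishes when $\rho\ge r$, so its support is compact. Since $N\ge n/2$, the sum is at most $p^3n^{-A}$ when $\rho\le rn^{-A/n}$. Thus $h=1$ on that set if $A$ is large enough in terms of $p$.

By (7), $\nabla h$ is a linear combination of the vectors $r^{-k-1}F^k\iota$, for $N\le k\le n-p-1$, with coefficients that depend only on $\beta$ and are $\lesssim1$ in absolute value. For almost every $\beta$, Lemma 4 gives
$$\int\|\nabla h\|_*^2\,da\ \lesssim\ \frac{r^{2p-N-3}\xi^2}{\Pi_r}=\frac{r^{4p-n-3}\xi^2}{\Pi_r}.\tag{14}$$

Next, the substitution $\beta_j\mapsto r^j\beta_j$ gives
$$\int_{\rho\le r}\frac{d\beta}{\Pi_r}=r^{p(p+1)/2}\int_{\rho\le1}\frac{d\beta}{\Pi_1}.\tag{15}$$
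The last integral is finite. On the region with $j$ conjugate pairs, use as coordinates the real roots and the real and imaginary parts of the roots in the upper half-plane. The Jacobian of the map to $\beta$ is $2^j\Pi_1$, and these coordinates range over a bounded set.

For every vector $b$, Lemma 2 gives $b'J^{-1}WJ^{-1}b\lesssim r^{2p}\xi^2\|b\|_*^2$.

Without an intercept, take $H=h$. The variable $a=e_1$ is independent of the other errors and has density at most one. Hence (14), (15), and Lemma 1 give
$$\mathcal E(H)\lesssim r^{2p}\,r^{4p-n-3}\,r^{p(p+1)/2}\,E\xi^4\lesssim r^{\,n_p-n-3}.\tag{16}$$
Lemma 3 now yields (3).

With an intercept, take $H=h(\beta)\chi(|\mu|/S)$. The derivative in $\beta$ again contributes at most the bound (16), since $a=\mu$ is now a variable of integration. By (11), the derivative in $\mu$ contributes
$$\lesssim r^{4p}\,r^{p(p+1)/2}/S.$$
Apply Lemma 3, note that $H=1$ when $\rho\le r_0$ and $|\mu|\le S/2$, and let $S\to\infty$. ∎

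**Proof of Corollary 1.** If $\Delta^+=0$, letting $r\to\infty$ in (3) gives $V(\theta)=0$ for almost every $\theta$. The sample density is everywhere positive, so $v'Wv=0$ almost everywhere. Thus $Wv=0$ and the two losses agree almost everywhere. ∎

**Proof of Corollary 2.** Take $B>2A+p+1$ and $r=1+B\log n/n$. For large $n$ we have $r^n\ge n^{B/2}$, so $r_0\ge1$. Then (3) gives
$$\int_{\rho\le1}V\,d\theta=O(n^{A-B/2})=o(n^{-(p+1)/2}).$$
There are therefore points $\theta_n^*$ within $n^{-1/2}$ of $\theta_0$ at which $V(\theta_n^*)\to0$.

Under $\theta_0$, the log likelihood ratio of $\theta_0+\delta/\sqrt n$ is
$$n^{-1/2}\delta'\sum_tz_te_t-\frac{\delta'J\delta}{2n}.$$
Since $J/n\to_pQ$, the martingale central limit theorem and Le Cam's first lemma show that all sequences $\theta_0+O(n^{-1/2})$ are mutually contiguous. Hence $v'Wv\to_p0$ along each of them. In cases (a) and (b) this gives $\sqrt n\,v\to_p0$, and the trimmed risks agree. ∎

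The remaining proofs use moment bounds for stationary parameters.

**Lemma 5.** *For every $q>0$ and all large $n$, the $q$th absolute moments of*
$$z_t,\qquad n^{-1/2}\sum_tz_te_t,\qquad\sqrt n(J/n-Q),\qquad nJ^{-1}$$
*are bounded, uniformly in $t$, $n$, and $\theta$ in a compact set of stationary parameters.*

**Proof.** On such a set, $\|F^k\|$ decays geometrically and uniformly. The first three quantities therefore have bounded second moments. They are polynomials of degree at most two in Gaussian variables, so all their moments are bounded.

For $nJ^{-1}$, apply the first inequality in (10) and Lemma 1. With an intercept, use also $\|(1,0')'\|_*\le n^{-1/2}+\|\bar x\|_*$, where $\bar x$ is the sample mean of $x_t$. ∎

Below, $P$ is the projection on the regressors. An order statement "in mean" holds in $L^q$ for every finite $q$.

**Proof of Theorem 2.** Write $K=\widehat\beta'J\widehat\beta$, $w=\frac14(1+K)^{-5/4}$, and $S=\sum_tx_te_t$. The difference of the losses is
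$$(c/n+w)^2K-2(c/n+w)\widehat\beta'S.$$
We have $\widehat\beta'S=e'Pe+\beta'S$ and $ES=0$. Thus $\Delta\le\Delta_1+\Delta_2$, where
$$\Delta_1=\frac{2c^2}{n^2}EK-\frac{2c}nE(e'Pe),\qquad\Delta_2=2E\big(w^2K-w\widehat\beta'S\big).$$
By Lemma 5, $EK=O(n)$ and $E(e'Pe)\to p$ uniformly on $\{\rho\le r\}$. For small $c$ and all large $n$, therefore, $\Delta_1\le-c/n$ on this set.

Suppose that $\Delta(\beta_n)\ge0$ along a subsequence in this set, and put $\ell=n\beta_n'\Gamma(\beta_n)\beta_n$. Passing to a further subsequence, we may assume that $\beta_n$ converges and that either $\sqrt n\beta_n\to\delta$ or $\ell\to\infty$.

In the first case, $\sqrt n\widehat\beta\to_dY\sim\mathrm N(\delta,I)$. By Lemma 5 and the identity of Stein (1981), with $w$ now evaluated at $K=|Y|^2$,
$$\Delta_2\to2E\Big[w^2|Y|^2-w\Big(p-\frac52\,\frac{|Y|^2}{1+|Y|^2}\Big)\Big]\le-\frac12Ew<0.\tag{17}$$

In the second case, $\beta_n'S=O(\ell^{1/2})$ and
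$$\frac{1+K}\ell=1+\frac{2\beta_n'S}\ell+O(n^{-1/2}+\ell^{-1})$$
in mean. The left side lies in $[1/2,3/2]$ except with probability smaller than any power of $1/\ell$, and $w$ is bounded. Taylor's theorem therefore gives, in mean,
$$4\ell^{5/4}w=1-\frac{5\beta_n'S}{2\ell}+O(n^{-1/2}+\ell^{-1}).$$
Since $ES=0$, $E(\beta_n'S)^2/\ell\to1$, and $\ell^{5/4}E(w^2K)\to0$,
$$2\ell^{5/4}\Delta_2=-\Big(p-\frac52\Big)+O(|\beta_n|)+o(1).$$
If $\beta_n\to0$, then $\Delta_2<0$ eventually. Otherwise $\Delta_2=O(n^{-5/4})$.

In every case $\Delta(\beta_n)<0$ eventually, which is a contradiction.

Finally, along $\beta=\delta/\sqrt n$ we have $\sqrt n(\widetilde\beta-\beta)\to_dY-\delta-wY$. The calculation in (17) shows that this limit has mean square below $p$. ∎

**Proof of Theorem 3.** Let $H$ be smooth with compact support in the stationary region. By Lemma 5 and dominated convergence,
$$n\mathcal E(H)\to\mathcal E_\infty(H)=\int\nabla H'Q^{-1}\overline WQ^{-1}\nabla H\,d\theta,$$
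where $\overline W=Q$ in cases (a) and (c), and $\overline W=W_0$ in case (b). By Lemma 3, it suffices to find such functions with $0\le H\le1$, $H=1$ on $\mathcal K$, and $\mathcal E_\infty(H)$ arbitrarily small.

On $\{\rho<1\}$ define the smooth nonnegative function
$$D(\beta)=\sum_{k\ge1}\frac{s_k^2}k=-\sum_{i,l}\log|1-\lambda_i\lambda_l|.$$
This is Szegő's expression for $\log\det\Gamma$, and related products appear in Tanaka (2018). Each factor $|1-\lambda_i\lambda_l|$ lies between $1-\rho$ and $2$, and one of them equals $1-\rho^2$. Hence
$$-\log(1-\rho)-p^2\log2\ \le\ D\ \le\ -p^2\log(1-\rho).\tag{18}$$
In particular, the sublevel sets of $D$ are compact.

Put $\alpha=1-\mathbf 1'\beta\in(0,2^p]$ and $\nu=\mu/\alpha$, and let $\psi=(2\beta_1,4\beta_2,\dots,2p\beta_p)'$. Newton's identities state that
$$\sum_{k\ge1}s_kz^k=\frac{\sum_jj\beta_jz^j}{1-\sum_j\beta_jz^j}.$$
For the stationary solution, this gives $2\sum_ks_ke_{t-k}=\psi'(x_t-\nu\mathbf 1)$. Take covariances with $x_t$, using $\operatorname{cov}(x_t,e_{t-k})=F^{k-1}\iota$ and (7). The result is
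$$\nabla D=\Gamma\psi.\tag{19}$$

Define the positive measure $d\pi=(\alpha^{-1}+\psi'\nabla D)\,d\beta$ on $\{\rho<1\}$. We claim that
$$\pi\{D\le\ell\}\le C(1+\ell).\tag{20}$$
By (18), $\alpha\ge(1-\rho)^p\ge C^{-1}\exp(-p\ell)$ on this set. As $\alpha$ is affine in $\beta$ and the region is bounded, the first part of $\pi$ satisfies the bound. For the second part, integration by parts gives
$$\int_{D\le\ell}\psi'\nabla D\,d\beta=\int(\ell-D)^+\operatorname{div}\psi\,d\beta\le p(p+1)\,\ell\,\operatorname{vol}\{\rho<1\}.$$

Now let $H=\Phi(\nu,D)$. Since
$$Q=\begin{pmatrix}1&\nu\mathbf 1'\\ \nu\mathbf 1&\Gamma+\nu^2\mathbf 1\mathbf 1'\end{pmatrix},$$
equation (19) gives
$$Q^{-1}\nabla H=\frac{\Phi_\nu}\alpha\begin{pmatrix}1\\0\end{pmatrix}+\Phi_D\begin{pmatrix}-\nu\mathbf 1'\psi\\ \psi\end{pmatrix},\qquad\nabla H'Q^{-1}\nabla H=\frac{\Phi_\nu^2}{\alpha^2}+\Phi_D^2\,\psi'\nabla D.\tag{21}$$
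Also $d\theta=\alpha\,d\nu\,d\beta$.

In cases (a) and (c), take $\Phi=\chi(\log(1+\nu^2+D^2)/\ell)$. Its squared partial derivatives are at most $C\ell^{-2}(1+\nu^2+D^2)^{-1}$. Integrating over $\nu$, and then applying (20) on dyadic ranges of $D$,
$$\mathcal E_\infty(H)\le\frac C{\ell^2}\int_{D\le\exp\ell}\frac{d\pi}{1+D}=O(1/\ell).$$

In case (b), take $\Phi=\chi(|\nu|/\ell^2)\chi(D/\ell)$. As $\psi$ is bounded, (20) and (21) give
$$\mathcal E_\infty(H)\le\frac{C(1+\ell)}{\ell^2}+C\ell^4\operatorname{vol}\{\rho<1,\ D\ge\ell/2\}.$$
The volume of $\{\rho\le r\}$ in $\mathbb R^p$ is proportional to $r^{p(p+1)/2}$. By (18), the volume in the last display is therefore exponentially small in $\ell$.

In each case $\mathcal E_\infty(H)\to0$ as $\ell\to\infty$, and $H=1$ on $\mathcal K$ for large $\ell$. Take $\mathcal K'$ to be the support of $H$. ∎

**Proof of Corollary 3.** Let $\mathcal K$ be a closed ball of stationary parameters on which the first $p$ partial autocorrelations are nonzero. At each point of $\mathcal K$, the estimators $\widehat\theta_m$ converge to population projection coefficients $\theta_m$. The differences $\theta_{m+1}-\theta_m$ are nonzero and $Q$-orthogonal, and $(L_m-L_{m+1})/n$ converges to their squared $Q$-norms.

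Let $b_m=n(\widehat w_1+\dots+\widehat w_m)$. By Lemma 1 of Hansen (2014), these variables minimize
$$\sum_{m<M}\Big[b_m^2\,\frac{L_m-L_{m+1}}n-2\widehat\sigma^2b_m(T_{m+1}-T_m)\Big]$$
over $0\le b_1\le\dots\le b_{M-1}\le n$. The limiting criterion is strictly convex and is negative at small positive constant vectors. The minimizer thus converges in probability to a nonzero vector, and so does
$$nv=-\sum_{m<M}b_m(\widehat\theta_{m+1}-\widehat\theta_m).$$

Call this last limit $G(\theta)$. By Fatou's lemma,
$$\liminf_{n\to\infty}n\int_{\mathcal K}V\,d\theta\ge\int_{\mathcal K}G'\overline WG\,d\theta>0.$$
For small $\varepsilon$, (5) then bounds $n\int_{\mathcal K'}\Delta^+d\theta$ away from zero. The set $\mathcal K'$ has finite volume, and the result follows. ∎

**Proof of Theorem 4.** The weight on the smaller model is $w=\min\{1,\tau\widehat\sigma^2/(L_1-L_2)\}$. Let $P_1$ be the projection on the constant, and put $S_c=\sum_t\beta'(x_t-\bar x)e_t$. Expanding the loss,
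$$n\Delta=E\Big[(nw)^2\frac{L_1-L_2}n\Big]-2E\big[nw\,e'(P-P_1)e\big]-2E[nw\,S_c].\tag{22}$$

Keep the notation $\alpha$ and $\nu$ from the proof of Theorem 3. The stationary variance of $y_t$ is $1+g$. In mean, $L_1=\sum_t(y_t-\nu)^2+O(1)$ and $L_2=\sum_te_t^2+O(1)$. Thus $L_1/n$ and $L_2/n$ are within $O(n^{-1/2})$ of $1+g$ and $1$ in mean. They leave any fixed neighborhood of these limits with probability smaller than any power of $1/n$. Since $nw\le n$, Taylor's theorem gives, in mean,
$$nw=\frac\tau g-\frac\tau{g^2}Z_n+O(n^{-1}),\qquad Z_n=\frac1n\sum_t\big[(y_t-\nu)^2-(1+g)e_t^2\big]=O(n^{-1/2}).\tag{23}$$
The first two expectations in (22) therefore converge to $\tau^2/g$ and $\tau p/g$.

For the third, write
$$S_c=S_0-n\bar e\,\beta'(\bar x-\nu\mathbf 1),\qquad S_0=\sum_t\beta'(x_t-\nu\mathbf 1)e_t.$$
We have $ES_0=0$, and $\bar x-\nu\mathbf 1=\mathbf 1\bar e/\alpha+O(n^{-1})$ in mean. Hence $S_c-S_0=O(1)$ in mean, and
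$$ES_c\to-\mathbf 1'\beta/\alpha.\tag{24}$$

The variable $S_0$ is the score at $\epsilon=0$ for the path on which the slopes are $(1+\epsilon)\beta$ and $\nu$ is fixed. Regarding $Z_n$ as a fixed function of the sample, we obtain
$$E(Z_nS_0)=\frac d{d\epsilon}E_\epsilon Z_n\Big|_{\epsilon=0}.$$
The expectation $E_\epsilon(y_t-z_t'\theta)^2$ is minimized at $\epsilon=0$, so these terms contribute nothing. The expectation $E_\epsilon(y_t-\nu)^2$ converges geometrically in $t$, together with its derivative, to $1+g((1+\epsilon)\beta)$. Thus $E(Z_nS_0)\to\beta'\nabla g$.

Combining this with (23), (24), and $S_c=O(n^{1/2})$ in mean gives $E[nw\,S_c]\to-\tau\eta/g$. Substitution in (22) proves (6). ∎
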